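\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Osp}{\Omega^{\mathrm{sp}}_\tau}
\newcommand{\sumI}{\sum_{t\in\mc I}}

\title{Minimax Posterior Sampling for Continuing Environments\\ without a Burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known regret bounds for continuing reinforcement learning (RL) reach the minimax rate only
after a long burn-in, and those for posterior sampling do not reach it at all. Xu, Dong and
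Van Roy bound the Bayesian regret of their algorithm, Continuing PSRL, by
$\tilde O(\tau S\sqrt{AT})$ for $S$ states, $A$ actions, $T$ steps and reward averaging time
$\tau$. The best bound known to us for any algorithm is
$\tilde O(\sqrt{\tau SAT}+\tau S^2A)$. We show that Continuing PSRL, run with an optimistic
prior and with action values that are never allowed to increase, has regret
$\tilde O(\sqrt{\tau SAT})$ for every $T$. The bound holds with high probability in each
environment, and hence in expectation under every prior. It matches the lower bound up to
logarithmic factors from $T=\tau SA$ onward, whereas the previous bound requires
$T\ge\tau S^3A$. The proof is a chaining argument over the agent's sequence of value
functions. We also show that the unmodified algorithm has Bayesian regret
$\tilde O(\sqrt{\tau SAT}+\tau S^2A)$ under arbitrary correlated priors.
\end{abstract}

\section{Introduction}

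An agent in a continuing environment learns from a single uninterrupted trajectory. Each
experiment costs reward, and no reset undoes its consequences. Two basic questions are how
much reward the agent must give up in order to learn, and how soon it can begin to act well.

Posterior sampling for RL (PSRL) explores by acting optimally in a model drawn from the
posterior \citep{strens,osband13}. \citet{ouyang} adapted it to continuing environments with a
resampling rule based on visit counts. \citet{xu} replaced that rule by a coin flip: their
Continuing PSRL draws a new model with probability $1-\gamma$ at each step and plans with
discount factor $\gamma$. Both papers obtain Bayesian regret $\tilde O(\tau S\sqrt{AT})$, where
$\tau$ bounds the reward averaging time, or bias span, of an optimal policy. \citet{agrawal}
prove a worst-case bound of the same form, with the diameter in place of $\tau$, for an
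optimistic variant. These bounds exceed the lower bound $\Omega(\sqrt{\tau SAT})$ of
\citet{jaksch} by a factor $\sqrt{\tau S}$. In episodic problems the corresponding gap has been
closed to leading order, by \citet{tiapkin} for an optimistic variant and by \citet{goo} for
PSRL itself.

Methods based on confidence bounds have gone further in the continuing setting.
\citet{zhangji} and \citet{boone} attain the rate $\sqrt{\tau SAT}$ for very large $T$. The
closest work to ours is that of \citet{zamir}, whose bound for known $\tau$ is
$\tilde O(\sqrt{\tau SAT}+\tau S^2A)$ in the worst case. They show that the second term is
optimal in $\tau$ and $A$, which leaves its dependence on $S$ open. That term makes the bound
vacuous for $T\le\tau S^2A$ and suboptimal for $T\ll\tau S^3A$. It arises because the agent's
value function depends on the data used to estimate the transitions, so that estimation errors
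are bounded in all $S$ directions at every state-action pair. \citet{zhang24} removed the
analogous term for episodic problems with a separate transition kernel at each stage. Their
argument uses the independence between the data at one stage and the data at later stages. A
continuing environment has a single kernel, and that independence is not available.

In this paper, we remove the additive term. Our algorithm, Monotone Continuing PSRL, keeps the
random resampling and discounted planning of \citet{xu}, uses one posterior sample at a time,
and has regret $\tilde O(\sqrt{\tau SAT})$ for all $T$. To our knowledge, no algorithm of any
kind was known to do so. Its two added ingredients are not new. The prior, which places mass on
a fictitious rewarding state, follows \citet{tiapkin}; such states appear already in
\citet{szita}. Forcing value estimates to decrease is common in optimistic algorithms
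\citep{azar,wei}. Our analysis also borrows approximate optimism from \citet{lee}, and the
sharing of one union bound among all state-action pairs from \citet{zhang24}. What is new is a
decomposition of a decreasing sequence of value functions, by time scale and by magnitude, into
pieces whose entropy and variance balance at every scale. As a second result, we carry the
method of \citet{goo} over to continuing environments and show that the original algorithm has
the optimal leading term.

\section{Problem Formulation}

An environment $\mc E$ is a Markov decision process (MDP) with a state space $\mc S$ of size
$S$, an action space $\mc A$ of size $A$, and an unknown next-state distribution $P_x$ for each
pair $x\in\mc S\times\mc A$. As in \citet{xu}, the reward function
$r:\mc S\times\mc A\to[0,1]$ is known. The agent starts from an arbitrary fixed state $S_1$. At
time $t\in[T]=\{1,\dots,T\}$, where $T\ge2$, it has seen the history
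$\mc H_t=(S_1,A_1,\dots,S_t)$ and selects $A_t$. Writing $x_t=(S_t,A_t)$, it earns
$r_t=r(x_t)$ and moves to $S_{t+1}\sim P_{x_t}$. For $v:\mc S\to\mathbb R$, we denote by $P_xv$
and $\Var_x(v)$ the mean and variance of $v$ under $P_x$. We let $N_t(x)$ be the number of
visits to $x$ before time $t$.

\textbf{Regret.} We assume that $\mc E$ is weakly communicating. Then the optimal average
reward $\lambda_*$ does not depend on the initial state, and the optimality equation
\begin{equation}\label{eq:opt}
\lambda_*+h(s)=\max_a\{r(s,a)+P_{s,a}h\},\qquad s\in\mc S,
\end{equation}
has a solution $h$ \citep{puterman}. The regret is $\Reg(T)=\sum_{t=1}^T(\lambda_*-r_t)$. Its
expectation when $\mc E$ is drawn from a prior is the Bayesian regret.

\textbf{Reward averaging time.} Fix $\tau\ge1$. We use two classes of environments.

\begin{definition}
The class $\Omega_\tau$ consists of the weakly communicating MDPs in which some stationary
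policy $\pi$ is average-optimal with reward averaging time at most $\tau$, that is,
\[
\Big|\E_\pi\Big[\sum_{t=1}^n r_t\,\Big|\,S_1=s\Big]-n\lambda_*\Big|\le\tau
\qquad\text{for all }n\ge0,\ s\in\mc S .
\]
The class $\Osp$ consists of those in which \eqref{eq:opt} has a solution with
$\max h-\min h\le\tau$.
\end{definition}

A policy that is greedy in \eqref{eq:opt} shows that $\Osp\subseteq\Omega_\tau$. \citet{xu}
state their assumption through the averaging time and identify it with the span of $h$ in their
proof, so they work in effect on $\Osp$. The bound of \citet{zamir} is also in terms of the
span. Our main theorem holds on all of $\Omega_\tau$, through the following fact, proved in
Appendix~\ref{app:support}.

\begin{lemma}\label{lem:h}
If $\mc E\in\Omega_\tau$, there are $h:\mc S\to[0,2\tau]$ and $a^\circ:\mc S\to\mc A$ such that
$\lambda_*+h(s)\le r(x)+P_xh$ for every $s$, where $x=(s,a^\circ(s))$.
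\end{lemma}

Throughout, $\delta\in(0,1)$ is a confidence parameter and
\[
L=\log(12SAT^2/\delta).
\]
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\tilde O$ hides powers
of $L$.

\section{Monotone Continuing PSRL Algorithm}

Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. Following \citet{xu}, set $X_1=0$ and draw
$X_2,X_3,\dots$ independently from $\mathrm{Bernoulli}(\gamma)$. A \emph{pseudo-episode} begins
whenever $X_t=0$. Let $t_1<\dots<t_K$ be the starting times in $[T]$, and let $k(t)$ be the
index of the pseudo-episode containing $t$. At time $t_k$, Continuing PSRL draws an environment
$\mc E^k$ from the posterior given $\mc H_{t_k}$. Until the next draw, it follows a
deterministic policy that is optimal for the $\gamma$-discounted problem in $\mc E^k$. We
change the prior and the planning step.

\textbf{Optimistic prior.} The agent's model has an extra absorbing state $\dagger$ with reward
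$2$, and hence discounted value $2H$. The real environment never enters it. Under the agent's
prior, the rows of the kernel are independent Dirichlet vectors with parameter $40L$ at
$\dagger$ and $1/S$ at each real state. The $k$-th posterior sample $P^k$ therefore has
independent rows
\begin{equation}\label{eq:post}
P^k_x\sim\mathrm{Dirichlet}(\alpha),\qquad \alpha(\dagger)=40L,\qquad
\alpha(s)=\tfrac1S+\#\{t<t_k:x_t=x,\ S_{t+1}=s\}.
\end{equation}
For $v:\mc S\to\mathbb R$ we write $P^k_xv=\sum_{s\in\mc S}P^k_x(s)v(s)$, a sum over real
states only. The Bellman operator of the sampled model is
\[
(\mc T_kQ)(x)=r(x)+\gamma\big(P^k_xV_Q+2HP^k_x(\dagger)\big),\qquad V_Q(s)=\max_aQ(s,a).
\]
It is monotone and a $\gamma$-contraction in the maximum norm.

\textbf{Monotone planning.} The agent runs value iteration in the sampled model, starting from
its previous action values and accepting only decreases.

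\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{Monotone Continuing PSRL}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE discount factor $\gamma$, learning time $T$, confidence parameter $\delta$
\STATE $k\gets0$, $X_1\gets0$, $Q_0\equiv2H$
\FOR{$t=1,\dots,T$}
\IF{$X_t=0$}
\STATE $k\gets k+1$, $t_k\gets t$, $Q\gets Q_{k-1}$
\STATE draw $P^k$ from \eqref{eq:post}
\WHILE{$\max_x(Q-\mc T_kQ)(x)>1/T$}
\STATE $Q\gets\min\{Q,\mc T_kQ\}$ entrywise
\ENDWHILE
\STATE $Q_k\gets Q$
\ENDIF
\STATE take $A_t\in\arg\max_aQ_k(S_t,a)$ and observe $S_{t+1}$
\STATE draw $X_{t+1}\sim\mathrm{Bernoulli}(\gamma)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the procedure. If $Q'=\min\{Q,\mc T_kQ\}$, then
$Q'-\mc T_kQ'\le\mc T_kQ-\mc T_kQ'\le\gamma\|(Q-\mc T_kQ)_+\|_\infty$. The inner loop thus ends
within $\lceil H\log(2HT)\rceil$ sweeps, each costing $O(S^2A)$ operations. Write
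$V_k=V_{Q_k}$. The output satisfies
\begin{align}
&0\le Q_k\le Q_{k-1}\le2H,\qquad Q_k\le\mc T_kQ_k+1/T,\label{eq:sub}\\
&Q_k(x)<Q_{k-1}(x)\ \Longrightarrow\ Q_k(x)\ge(\mc T_kQ_k)(x).\label{eq:super}
\end{align}
For \eqref{eq:super}, note that an entry that has decreased equals $(\mc T_kQ)(x)$ for some
earlier iterate $Q\ge Q_k$.

\section{Main Results}

Our main theorem gives the minimax rate with no additive term.

\begin{theorem}\label{thm:main}
Let $\mc E\in\Omega_\tau$ and $1/(1-\gamma)=\max\{1,L^{-3}\sqrt{\tau T/(SA)}\}$. With
probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\lesssim L^3\sqrt{\tau SAT}.
\]
In particular, with $\delta=1/T$, its Bayesian regret is $\tilde O(\sqrt{\tau SAT})$ under
every prior supported on $\Omega_\tau$.
\end{theorem}

This improves on \citet{xu} by a factor $\sqrt{\tau S}$. It improves on the worst-case bound of
\citet{zamir} in the range $\tau SA\ll T\ll\tau S^3A$, by a factor $\sqrt S$ at $T=\tau S^2A$.
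Both comparisons ignore logarithms.

No further polynomial improvement is possible. \citet[Theorem~5]{jaksch} show that for integers
$S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected regret at least
$0.015\sqrt{DSAT}$ on some MDP of diameter at most $D$. Their construction uses a fixed reward
function, and an MDP of diameter at most $D$ lies in $\Omega^{\mathrm{sp}}_D$ \citep{bartlett}.
Take $D=\lfloor\min\{\tau,T/(SA)\}\rfloor$. Whenever this choice meets their conditions, the
minimax regret over $\Omega_\tau$ or $\Osp$ is $\min\{T,\sqrt{\tau SAT}\}$ up to logarithmic
factors.

Theorem~\ref{thm:main} follows from a bound for a general discount factor.

\begin{theorem}\label{thm:gamma}
Let $\mc E\in\Omega_\tau$ and $\gamma\in[0,1)$. There is an absolute constant $C$ such that,
with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\le8\tau(1-\gamma)T+\frac{CSAL^6}{1-\gamma}.
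\]
\end{theorem}

For $T\ge SA$, the choice $\gamma=1-\sqrt{SA/T}$ of \citet{xu}, which does not use $\tau$,
gives $\tilde O(\tau\sqrt{SAT})$. Our last result concerns their algorithm with no
modification.

\begin{theorem}\label{thm:vanilla}
Let $\mc E$ be drawn from any prior supported on $\Osp$, and set $\delta=1/T$ in $L$.
Continuing PSRL, run with this prior and any $\gamma\in[0,1)$, satisfies
\[
\E[\Reg(T)]\lesssim\tau(1-\gamma)T+\frac{SAL^2}{1-\gamma}+\tau S^2AL^2 .
\]
With $1/(1-\gamma)=\max\{1,L^{-1}\sqrt{\tau T/(SA)}\}$, it satisfies
$\E[\Reg(T)]\lesssim L\sqrt{\tau SAT}+\tau S^2AL^2$.
\end{theorem}

Since regret is at most $T$ and $\min\{T,\tau S^2A\}\le S\sqrt{\tau AT}$, this gains a factor
of at least $\sqrt\tau$ over the original bound at every $T$, and the full factor
$\sqrt{\tau S}$ once $T\ge\tau S^3A$. We prove it in Appendix~\ref{app:vanilla}.

\section{Analysis}

Fix $\mc E\in\Omega_\tau$ and set
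\[
c=\lambda_*H-8\tau .
\]
If $c<0$, then $\Reg(T)\le\lambda_*T\le8\tau T/H$ and Theorem~\ref{thm:gamma} holds. We
therefore assume $c\ge0$, which implies $H\ge8\tau$.

We first set aside the times at which the current sample is out of date. Call $t\in[T]$
\emph{fresh} if $N_t(x)+1\le2(N_{t_{k(t)}}(x)+1)$ for all $x$. Whether $t$ is fresh is known
before $S_{t+1}$ is drawn. Let $\mc I$ be the set of fresh times, and let
$n_t=N_{t_{k(t)}}(x_t)$.

\begin{lemma}\label{lem:fresh}
The following hold however the actions are chosen.
\begin{enumerate}
\item[(a)] The fresh times of each pseudo-episode form an initial segment of it, and $\mc I$ is
a union of at most $SAL+1$ intervals.
\item[(b)] For every $x$, $\sum_{t\in\mc I:\,x_t=x}1/(n_t+1)\le2L$.
\item[(c)] With probability at least $1-Te^{-L}$, we have $T-|\mc I|\le HSAL^2$.
\end{enumerate}
\end{lemma}

The prior mass at $\dagger$ keeps the agent's values from falling far below $\lambda_*H$.

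\begin{lemma}[Approximate optimism]\label{lem:optimism}
There is an event $\mc G$ of probability at least $1-\delta/2$ on which $T-|\mc I|\le HSAL^2$
and, for all $k\le K$, $x$ and $s$,
\[
P^k_x(\dagger)\le\frac{160L}{N_{t_k}(x)+1},\qquad V_k(s)\ge c .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:support}. For a sequence $f=(f_t)_{t\in[T]}$ of
functions on $\mc S$, define the drift and the model error at time $t$ by
\[
d_t(f)=f_t(S_t)-P_{x_t}f_t,\qquad
\Delta_t(f)=\max_{k(t)\le k\le K}\big|P^k_{x_t}f_t-P_{x_t}f_t\big| .
\]
The maximum covers the current sample and all later ones. Define also
\[
\Sigma(f)=\sumI\Var_{x_t}(f_t),\qquad M(f)=\sumI\big(P_{x_t}f_t-f_t(S_{t+1})\big),\qquad
\Err(f)=\sumI\Delta_t(f)+|M(f)| .
\]
The functional $\Err$ is subadditive, and $\Err(f)\le2Tb$ if $f$ takes values in $[0,b]$.

Let $J=\lceil\log_2T\rceil$, so that $J+1\le L$, and let $u_j=2H\cdot2^{-j}$. A
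\emph{level-$\ell$ block} is a nonempty set of the form
$\{(b-1)2^\ell+1,\dots,b2^\ell\}\cap[T]$ with $b\ge1$ an integer. For $0\le\ell,j\le J$, let
$\mc F_{\ell,j}$ be the class of sequences $f$ that
\begin{itemize}
\item take values in $[0,u_j]$,
\item are constant in $t$ on each level-$\ell$ block, and
\item are nonzero on at most $2^jS$ pairs (level-$\ell$ block, state).
\end{itemize}
In every class, the range times the number of nonzero entries is at most $2HS$. For this reason
all the classes obey the same deviation bound.

\begin{lemma}[Uniform deviation]\label{lem:uniform}
For each $\epsilon\in(0,1/2]$ there is an event $\mc G_\epsilon\subseteq\mc G$ of probability
at least $1-\delta$ on which, for all $0\le\ell,j\le J$ and all $f\in\mc F_{\ell,j}$,
\[
\Err(f)\lesssim\frac{\epsilon}{u_j}\Sigma(f)+\frac{HSAL^2}{\epsilon}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:uniform}. Because the bound is uniform, it applies to
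sequences that depend on the whole trajectory, including its future. The rest of this section
is a deterministic argument on $\mc G_\epsilon$, and no implicit constant depends on
$\epsilon$.

\textbf{Value decomposition.} Let $U_t=V_{k(t)}$. This sequence is nonincreasing in $t$ and
takes values in $[c,2H]$. Let $U^\ell_t=U_{t'}$, where $t'$ is the last time of the
level-$\ell$ block containing $t$. Thus $U^0=U$, and $U^J_t=U_T$ for all $t$. Set
\[
W^\ell=U^\ell-U^{\ell+1}\quad(0\le\ell<J),\qquad W^J=U^J-c .
\]
Each $W^\ell$ takes values in $[0,2H]$ and is constant on level-$\ell$ blocks. For $\ell<J$,
its value on a block is either zero or the decrease of $U$ from the end of that block to the
end of the next. At each state these values sum to at most $2H$. Hence
\begin{equation}\label{eq:sparse}
\text{for $\ell<J$, $\ W^\ell$ exceeds $u_j$ on at most $2HS/u_j=2^jS$ pairs (block, state).}
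\end{equation}
We split $W^\ell$ by magnitude, using the following functions on $[0,2H]$:
\[
\phi_0(w)=w,\qquad\phi_j(w)=\min\{(w-u_j)_+,u_j\}\quad(1\le j\le J).
\]
Scalar functions act on sequences entrywise. Let
$\mc J=\{(\ell,j):0\le\ell<J,\ 1\le j\le J\}\cup\{(J,0)\}$, and define
\begin{equation}\label{eq:Gamma}
\Phi=\max_{(\ell,j)\in\mc J}\frac{\Sigma(\phi_j(W^\ell))}{u_j},\qquad
\Gamma=L^2\Big(\epsilon\Phi+\frac{HSAL^2}{\epsilon}\Big).
\end{equation}
We bound the errors and drifts by $\Gamma$, and then bound $\Phi$ by the drifts.

\begin{lemma}[Chaining]\label{lem:chain}
Let $0\le\ell\le J$, and let $\psi:[0,2H]\to\mathbb R$ be nondecreasing and $1$-Lipschitz with
$\psi(0)=0$. If $f=U^\ell$ or $f=\psi(W^\ell)$, then
\[
\Err(f)\lesssim\Gamma\qquad\text{and}\qquad\Big|\sumI d_t(f)\Big|\lesssim\Gamma .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:uniform},
\begin{equation}\label{eq:piece}
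g\in\mc F_{\ell,j}\ \text{ and }\ \Sigma(g)\le u_j\Phi\quad\Longrightarrow\quad
\Err(g)\lesssim\Gamma/L^2 .
\end{equation}
The intervals $[0,u_J]$ and $[u_j,2u_j]$, $1\le j\le J$, tile $[0,2H]$, so
\[
\psi(w)=\psi(\min\{w,u_J\})+\sum_{j=1}^J\big[\psi(u_j+\phi_j(w))-\psi(u_j)\big].
\]
Substitute $w=W^\ell$ with $\ell<J$. The first term has values in $[0,2H/T]$, so its $\Err$ is
at most $4H$. The $j$-th summand belongs to $\mc F_{\ell,j}$ by \eqref{eq:sparse}. It is a
$1$-Lipschitz function of $\phi_j(W^\ell)$, and such functions do not increase variance, so
\eqref{eq:piece} applies. Hence $\Err(\psi(W^\ell))\lesssim\Gamma/L$ for $\ell<J$. Taking
$\psi(w)=w$ gives $\Err(W^\ell)\lesssim\Gamma/L$.

Both $U^J$ and $\psi(W^J)$ belong to $\mc F_{J,0}$ and have $\Sigma$ at most
$\Sigma(W^J)\le u_0\Phi$, so \eqref{eq:piece} applies to them as well. Since
$U^\ell=U^J+\sum_{m=\ell}^{J-1}W^m$, the first claim follows.

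For the second claim, $\sumI d_t(f)+M(f)=\sumI(f_t(S_t)-f_t(S_{t+1}))$. On an interval
$\{a,\dots,b\}$ of $\mc I$, the latter sum equals
\[
f_a(S_a)-f_b(S_{b+1})+\sum_{t=a}^{b-1}(f_{t+1}-f_t)(S_{t+1}).
\]
Each $U^\ell$ is monotone in $t$, so our $f$ satisfies $\sum_{t<T}|f_{t+1}(s)-f_t(s)|\le4H$ for
every $s$. By Lemma~\ref{lem:fresh}(a),
$|\sumI d_t(f)|\le|M(f)|+2H(SAL+1)+4HS\lesssim\Gamma$.
\end{proof}

\textbf{Drift.} Let $e_t=\Delta_t(U)+2HP^{k(t)}_{x_t}(\dagger)+1/T$. Since $A_t$ is greedy,
$U_t(S_t)=Q_{k(t)}(x_t)$, and \eqref{eq:sub} gives
\begin{equation}\label{eq:bellman}
U_t(S_t)\le r_t+\gamma P_{x_t}U_t+e_t .
\end{equation}
By Lemmas~\ref{lem:fresh}(b), \ref{lem:optimism} and \ref{lem:chain},
\begin{equation}\label{eq:e}
\sumI e_t\le\Err(U)+640HSAL^2+1\lesssim\Gamma .
\end{equation}
The next lemma passes from signed drifts to absolute drifts. It is the reason for comparing
$U_t$ with later value functions.

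\begin{lemma}\label{lem:drift}
For $0\le\ell\le J$, we have $\sumI|d_t(U-U^\ell)|\lesssim\Gamma$. Consequently,
$\sumI|d_t(W^\ell)|\lesssim\Gamma$ for $\ell<J$.
\end{lemma}

\begin{proof}
Let $f=U-U^\ell\ge0$. Fix $t$, and write $U_t=V_k$ and $U^\ell_t=V_{k'}$ with $k=k(t)\le k'$.
We claim that
\begin{equation}\label{eq:onesided}
d_t(f)\le e_t+\Delta_t(U^\ell).
\end{equation}
If $Q_{k'}(x_t)=Q_k(x_t)$, then $V_{k'}(S_t)\ge Q_k(x_t)=V_k(S_t)$. Thus $f_t(S_t)=0$ and
$d_t(f)\le0$.

Otherwise, let $i$ be the last index in $\{k+1,\dots,k'\}$ with $Q_i(x_t)<Q_{i-1}(x_t)$. By
\eqref{eq:super} and $V_i\ge V_{k'}$,
\[
V_{k'}(S_t)\ge Q_{k'}(x_t)=Q_i(x_t)\ge r_t+\gamma P^i_{x_t}V_{k'}
\ge r_t+\gamma P_{x_t}V_{k'}-\Delta_t(U^\ell).
\]
Subtracting this from \eqref{eq:bellman} gives
$f_t(S_t)\le\gamma P_{x_t}f_t+e_t+\Delta_t(U^\ell)$. This implies \eqref{eq:onesided} because
$P_{x_t}f_t\ge0$.

By \eqref{eq:e}, \eqref{eq:onesided} and Lemma~\ref{lem:chain}, we have
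$\sumI(d_t(f))_+\lesssim\Gamma$ and $|\sumI d_t(f)|\lesssim\Gamma$. The identity $|y|=2y_+-y$
now gives the first claim. The second follows from $W^\ell=(U-U^{\ell+1})-(U-U^\ell)$.
\end{proof}

\textbf{Variance.} Cumulative variances are usually bounded by telescoping the square of a
value function, as in \citet{azar}. We telescope a convex function that is curved only where
$\phi_j$ varies. The resulting bound on $\Sigma(\phi_j(W^\ell))$ scales with $u_j$ instead of
$H$, as Lemma~\ref{lem:uniform} requires. Let
\[
B=\frac1H\sumI\big(U_t(S_t)-c\big)\ge0 .
\]

\begin{lemma}\label{lem:variance}
$\Phi\lesssim\Gamma+B$.
\end{lemma}

\begin{proof}
Fix $(\ell,j)\in\mc J$ and let $\psi_j(w)=u_j^{-1}\int_0^w\phi_j(y)\,dy$. Then
$\psi_j'=\phi_j/u_j\in[0,1]$, so Lemma~\ref{lem:chain} applies to $\psi_j$. Since
$0\le\phi_j'\le1$ almost everywhere, for all $v,w\in[0,2H]$,
\begin{align*}
\psi_j(w)-\psi_j(v)-\psi_j'(v)(w-v)
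&=\frac1{u_j}\int_v^w\big(\phi_j(y)-\phi_j(v)\big)\,dy\\
&\ge\frac1{u_j}\int_v^w\big(\phi_j(y)-\phi_j(v)\big)\phi_j'(y)\,dy
=\frac{(\phi_j(w)-\phi_j(v))^2}{2u_j}.
\end{align*}
Take $v=W^\ell_t(S_t)$ and $w=W^\ell_t(s)$, and average over $s\sim P_{x_t}$. A second moment
about any point is at least the variance, so summing over $t\in\mc I$ gives
\begin{equation}\label{eq:convex}
\frac{\Sigma(\phi_j(W^\ell))}{2u_j}\le-\sumI d_t\big(\psi_j(W^\ell)\big)
+\sumI\psi_j'\big(W^\ell_t(S_t)\big)\,d_t(W^\ell).
\end{equation}
The first term is $\lesssim\Gamma$ by Lemma~\ref{lem:chain}. For $\ell<J$, so is the second, by
Lemma~\ref{lem:drift}.

It remains to bound the second term for $(\ell,j)=(J,0)$. By \eqref{eq:bellman},
$d_t(U)\le1+e_t$, and so
\[
d_t(W^J)=d_t(U)-d_t(U-U^J)\le1+e_t+|d_t(U-U^J)| .
\]
The weight $\psi_0'(W^J_t(S_t))=(U_T(S_t)-c)/(2H)$ lies in $[0,1]$ and is at most
$(U_t(S_t)-c)/(2H)$. The second term of \eqref{eq:convex} is therefore at most
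$B/2+\sumI(e_t+|d_t(U-U^J)|)\lesssim B+\Gamma$.
\end{proof}

\subsection{Average Reward Regret}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $R=\sumI(c/H-r_t)$. Since $\lambda_*=c/H+8\tau/H$, on $\mc G_\epsilon$ we have
\begin{equation}\label{eq:regret}
\Reg(T)\le R+8\tau T/H+HSAL^2 .
\end{equation}
Rewrite \eqref{eq:bellman} as $U_t(S_t)/H-r_t\le e_t-\gamma d_t(U)$ and sum over $\mc I$. By
\eqref{eq:e} and Lemma~\ref{lem:chain},
\[
R+B\lesssim\Gamma .
\]
If $R\le0$, then \eqref{eq:regret} already gives the result. If $R>0$, then both
$R\lesssim\Gamma$ and $B\lesssim\Gamma$, and Lemma~\ref{lem:variance} gives
$\Phi\le C_1\Gamma$ for an absolute constant $C_1\ge1$. As $C_1$ does not depend on $\epsilon$,
we may run the whole argument with the deterministic choice $\epsilon=1/(2C_1L^2)$. Then
\eqref{eq:Gamma} yields
\[
\Gamma\le\Gamma/2+2C_1HSAL^6 .
\]
Since $\Gamma$ is finite, $R\lesssim\Gamma\lesssim HSAL^6$, and \eqref{eq:regret} completes the
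proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau T\ge SAL^6$, substitute $H=L^{-3}\sqrt{\tau T/(SA)}$ in Theorem~\ref{thm:gamma}.
Otherwise $\Reg(T)\le T\le L^3\sqrt{\tau SAT}$. When $\delta=1/T$, the failure event adds at
most $1$ to the expected regret in each environment. Integrating over the prior gives the
Bayesian bound.
\end{proof}

\section{Conclusion}

We showed that the minimax regret in continuing environments has no burn-in beyond logarithmic
factors, and that it is attained by posterior sampling with random resampling times. Several
questions remain. The optimal discount factor uses $\tau$; \citet{zamir} prove that without
such knowledge an additive term of order $\tau^2SA$ is unavoidable, and we have not matched
that bound. We made no attempt to optimize logarithmic factors, and our bound does not adapt to
low-variance environments as theirs does. In the analysis of Algorithm~\ref{alg:main},
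exploration comes from the optimistic prior, and the sampling noise is treated as an error.
Finally, we do not know whether the term $\tau S^2A$ in Theorem~\ref{thm:vanilla} can be
removed for the unmodified algorithm, whose values are not monotone.

\begin{thebibliography}{99}

\bibitem[Agrawal and Jia(2017)]{agrawal}
S.~Agrawal and R.~Jia. Posterior sampling for reinforcement learning: worst-case regret bounds.
arXiv:1705.07041 (revised version), 2017.

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning.
\emph{ICML}, 2017.

\bibitem[Bartlett and Tewari(2009)]{bartlett}
P.~L. Bartlett and A.~Tewari. REGAL: A regularization based algorithm for reinforcement
learning in weakly communicating MDPs. \emph{UAI}, 2009.

\bibitem[Boone and Zhang(2024)]{boone}
V.~Boone and Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs.
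\emph{NeurIPS}, 2024.

\bibitem[Goo and Hong(2026)]{goo}
T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning.
arXiv:2609.33246, 2026.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning.
\emph{JMLR}, 11:1563--1600, 2010.

\bibitem[Lee and Oh(2025)]{lee}
H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR},
2025.

\bibitem[Maurer and Pontil(2009)]{maurer}
A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization.
\emph{COLT}, 2009.

\bibitem[Osband et~al.(2013)]{osband13}
I.~Osband, D.~Russo, and B.~Van~Roy. (More) efficient reinforcement learning via posterior
sampling. \emph{NeurIPS}, 2013.

\bibitem[Ouyang et~al.(2017)]{ouyang}
Y.~Ouyang, M.~Gagrani, A.~Nayyar, and R.~Jain. Learning unknown Markov decision processes: A
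Thompson sampling approach. \emph{NeurIPS}, 2017.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Strens(2000)]{strens}
M.~Strens. A Bayesian framework for reinforcement learning. \emph{ICML}, 2000.

\bibitem[Szita and L\H{o}rincz(2008)]{szita}
I.~Szita and A.~L\H{o}rincz. The many faces of optimism: a unifying approach. \emph{ICML},
2008.

\bibitem[Tiapkin et~al.(2022)]{tiapkin}
D.~Tiapkin, D.~Belomestny, D.~Calandriello, E.~Moulines, R.~Munos, A.~Naumov, M.~Rowland,
M.~Valko, and P.~M\'enard. Optimistic posterior sampling for reinforcement learning with few
samples and tight guarantees. \emph{NeurIPS}, 2022. arXiv:2209.14414.

\bibitem[Wei et~al.(2020)]{wei}
C.-Y. Wei, M.~Jafarnia-Jahromi, H.~Luo, H.~Sharma, and R.~Jain. Model-free reinforcement
learning in infinite-horizon average-reward Markov decision processes. \emph{ICML}, 2020.

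\bibitem[Xu et~al.(2024)]{xu}
W.~Xu, S.~Dong, and B.~Van~Roy. Posterior sampling for continuing environments.
\emph{Reinforcement Learning Conference}, 2024. arXiv:2211.15931.

\bibitem[Zamir et~al.(2026)]{zamir}
G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon
MDPs. arXiv:2603.23926, 2026.

\bibitem[Zhang and Ji(2019)]{zhangji}
Z.~Zhang and X.~Ji. Regret minimization for reinforcement learning by evaluating the optimal
bias function. \emph{NeurIPS}, 2019.

\bibitem[Zhang et~al.(2024)]{zhang24}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online
reinforcement learning. \emph{COLT}, 2024. arXiv:2307.13586.

\end{thebibliography}

\appendix

\section{Bounding the deviations uniformly}\label{app:uniform}

\textbf{A representation of the samples.} For each pair $x$ and each $k,i\in[T]$, take
\[
Y_{x,i}\sim P_x,\quad\eta_{x,k,i}\sim\mathrm{Exp}(1),\quad
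\omega_{x,k}(\dagger)\sim\mathrm{Gamma}(40L),\quad
\omega_{x,k}(s)\sim\mathrm{Gamma}(1/S)\ \ (s\in\mc S),
\]
with unit scale, independent of one another and of $(X_t)$. Let the $i$-th visit to $x$ lead to
$Y_{x,i}$. With $n=N_{t_k}(x)$, form a measure on $\mc S\cup\{\dagger\}$ by adding to
$\omega_{x,k}$ an atom of weight $\eta_{x,k,i}$ at $Y_{x,i}$ for each $i\le n$. Let $P^k_x$ be
its normalization. The weights with index $k$ are not used before time $t_k$. By the Gamma
representation of the Dirichlet distribution, this construction reproduces the law of
Algorithm~\ref{alg:main}.

For $k\in[T]$, $0\le n<T$ and $v:\mc S\to\mathbb R$, put
\[
Z_{x,k,n}=\omega_{x,k}(\dagger)+\sum_{s\in\mc S}\omega_{x,k}(s)+\sum_{i\le n}\eta_{x,k,i},
\qquad\xi_{x,k,n}(v)=\sum_{i\le n}\eta_{x,k,i}\big(v(Y_{x,i})-P_xv\big).
\]
For $n=N_{t_k}(x)$ we then have
\begin{equation}\label{eq:rep}
Z_{x,k,n}\,(P^k_xv-P_xv)=\xi_{x,k,n}(v)+\sum_{s\in\mc S}\omega_{x,k}(s)\big(v(s)-P_xv\big)
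-\omega_{x,k}(\dagger)P_xv .
\end{equation}
If $\eta\sim\mathrm{Exp}(1)$ and $|y|\le1/2$, then $\E e^{y\eta}=1/(1-y)\le1+y+2y^2$. Hence,
for deterministic $k$, $n$, $v:\mc S\to[0,u]$ and $|\theta|\le1/(2u)$,
\begin{equation}\label{eq:mgf}
\E\exp\big(\theta\xi_{x,k,n}(v)-2n\theta^2\Var_x(v)\big)\le1 .
\end{equation}
By Chernoff's bound, a $\mathrm{Gamma}(a)$ variable is below $a/2$, or above $2a$, with
probability at most $e^{-a/8}$ each. Also $\sum_{s\in\mc S}\omega_{x,k}(s)\sim\mathrm{Exp}(1)$
and $Z_{x,k,n}\sim\mathrm{Gamma}(n+1+40L)$. So, with probability at least $1-4SAT^2e^{-L}$, for
all $x,k,n$,
\begin{equation}\label{eq:weights}
20L\le\omega_{x,k}(\dagger)\le80L,\qquad\sum_{s\in\mc S}\omega_{x,k}(s)\le L,\qquad
Z_{x,k,n}\ge\frac{n+1}2 .
\end{equation}
These inequalities are part of the definition of $\mc G$ in Appendix~\ref{app:optimism}.

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
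Fix $\ell$ and $j$, and write $u=u_j$ and $\theta=\epsilon/u$. Let $\mc N$ consist of the
members of $\mc F_{\ell,j}$ whose values are multiples of $u/T$. Each is described by a list of
$2^jS$ triples (block, state, value), so $|\mc N|\le(ST(T+1))^{2^jS}\le e^{2^jSL}$. Set
$z=(2^jS+2)L$.

\emph{Concentration for a fixed sequence.} For $f\in\mc N$ and each $x$, define
\[
\zeta_x(f)=\max_{k,t\in[T],\ 0\le n<T}
\Big\{\theta\,|\xi_{x,k,n}(f_t)|-2n\theta^2\Var_x(f_t)\Big\}.
\]
The choice $n=0$ shows that $\zeta_x(f)\ge0$, and \eqref{eq:mgf} gives
$\E e^{\zeta_x(f)}\le2T^3\le e^{2L}$. The variable $\zeta_x(f)$ depends only on the $Y$'s and
$\eta$'s with index $x$, and not on which of them the agent uses. These variables are therefore
independent across $x$. By Markov's inequality, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:zeta}
\sum_x\zeta_x(f)\le2SAL+z .
\end{equation}
Since $f$ is deterministic, $M(f)$ is a sum of martingale differences bounded by $u$, whose
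conditional variances sum to $\Sigma(f)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$\E\exp(\pm\theta M(f)-\theta^2\Sigma(f))\le1$. So, with probability at least $1-2e^{-z}$,
\begin{equation}\label{eq:mart}
|M(f)|\le\theta\Sigma(f)+z/\theta .
\end{equation}

\emph{Union bound.} Inequalities \eqref{eq:zeta} and \eqref{eq:mart} hold for all $\ell$, $j$
and $f\in\mc N$, except with probability at most $3(J+1)^2e^{-2L}\le3e^{-L}\le\delta/2$. Let
$\mc G_\epsilon$ be the intersection of this event with $\mc G$. The entropy of $\mc N$ enters
\eqref{eq:zeta} once, and not once for each pair. As $2^ju=2H$,
\begin{equation}\label{eq:budget}
(2SAL+z)/\theta\le10HSAL/\epsilon .
\end{equation}

\emph{Summation along the trajectory.} Work on $\mc G_\epsilon$. Let $f\in\mc N$, $x=x_t$ and
$k(t)\le k\le K$, so that $n=N_{t_k}(x)\ge n_t$. By \eqref{eq:rep} and \eqref{eq:weights},
\[
|P^k_xf_t-P_xf_t|\le\frac{2\big(|\xi_{x,k,n}(f_t)|+81Lu\big)}{n+1}
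\le4\theta\Var_x(f_t)+\frac{2\big(\zeta_x(f)/\theta+162HL\big)}{n_t+1}.
\]
The right side does not depend on $k$, so it bounds $\Delta_t(f)$. Lemma~\ref{lem:fresh}(b),
\eqref{eq:zeta} and \eqref{eq:budget} give
\[
\sumI\Delta_t(f)\le4\theta\Sigma(f)+4L\sum_x\big(\zeta_x(f)/\theta+162HL\big)
\lesssim\theta\Sigma(f)+HSAL^2/\epsilon .
\]
Together with \eqref{eq:mart} and \eqref{eq:budget}, this proves the lemma for $f\in\mc N$.

\emph{Rounding.} Given $f\in\mc F_{\ell,j}$, round its values down to multiples of $u/T$ to
obtain $\tilde f\in\mc N$. Then $\Err(f)\le\Err(\tilde f)+2u$ and
$\Sigma(\tilde f)\le2\Sigma(f)+2u^2/T$. Since $u\le2H$, the bound extends to $f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:vanilla}}\label{app:vanilla}

The three-term decomposition below, and the control of the variance of the difference between
sampled and true values, follow the episodic analysis of \citet{goo}. The additional step here
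is to center each value function at its own average reward. This makes the $S^2A$ term scale
with $\tau$ and not with $H$, which grows like $\sqrt T$. The price is a term involving the
difference of the two average rewards, which we bound by symmetry.

In this appendix $P^k$ is the kernel of $\mc E^k$, and there is no extra state. The resampling
times are independent of $\mc E$, and $\mc E^k$ is drawn from the posterior. Conditioning on
these times shows that, for each fixed $t$,
\begin{equation}\label{eq:law}
(\mc H_{t_{k(t)}},\mc E^{k(t)})\ \text{ and }\ (\mc H_{t_{k(t)}},\mc E)\ \text{ have the same
law.}
\end{equation}
Let $v^*$ be the optimal $\gamma$-discounted value function of $\mc E$ minus $\lambda_*H$. For
$\mc E\in\Osp$ we have $\|v^*\|_\infty\le\tau$ \citep[Lemma~2]{wei}. Let $\lambda_t$ and $v_t$
be the corresponding average reward and centered value function of $\mc E^{k(t)}$. Set
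$w_t=v_t-v^*$ and
\[
e_t=\big|P^{k(t)}_{x_t}v_t-P_{x_t}v_t\big|\le2\tau,\qquad
\Lambda=\E\sumI e_t+\tau(1+T/H)+\E\big[T-|\mc I|\big]<\infty .
\]
The Bellman equations give $v_t(S_t)+\lambda_t=r_t+\gamma P^{k(t)}_{x_t}v_t$ and
$v^*(S_t)+\lambda_*\ge r_t+\gamma P_{x_t}v^*$. Hence
\begin{equation}\label{eq:vdrift}
|d_t(v)-(r_t-\lambda_t)|\le e_t+\tau/H,\qquad d_t(w)\le\lambda_*-\lambda_t+e_t+2\tau/H .
\end{equation}
Suppose $f_t$ is a fixed function of $(\mc E,\mc E^{k(t)})$ with $\|f_t\|_\infty\le b$. Then
$\E M(f)=0$, and $\sumI d_t(f)+M(f)$ telescopes within each pseudo-episode by
Lemma~\ref{lem:fresh}(a). As $\E K\le1+T/H$,
\begin{equation}\label{eq:tel}
\Big|\E\sumI d_t(f)\Big|\le2b(1+T/H).
\end{equation}

\textbf{Regret.} By \eqref{eq:law}, $\E\lambda_t=\E\lambda_*$. With \eqref{eq:vdrift} and
\eqref{eq:tel}, this gives
\[
\E[\Reg(T)]=\E\sum_{t=1}^T(\lambda_t-r_t)
\le\E\big[T-|\mc I|\big]+\E\sumI\big(e_t+\tau/H-d_t(v)\big)\lesssim\Lambda .
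\]

\textbf{Variances.} Multiply the second inequality in \eqref{eq:vdrift} by
$\mathbf 1\{\lambda_t>\lambda_*\}$ and apply \eqref{eq:tel} to
$f_t=w_t\mathbf 1\{\lambda_t>\lambda_*\}$. This gives
$\E\sumI(\lambda_t-\lambda_*)_+\lesssim\Lambda$. Each time outside $\mc I$ adds at most $1$,
and $\lambda_t-\lambda_*$ has mean zero, so
\[
\E\sum_{t=1}^T(\lambda_*-\lambda_t)_+=\E\sum_{t=1}^T(\lambda_t-\lambda_*)_+\lesssim\Lambda .
\]
By \eqref{eq:vdrift} again, $\E\sumI(d_t(w))_+\lesssim\Lambda$. Then \eqref{eq:tel} and
$|y|=2y_+-y$ give $\E\sumI|d_t(w)|\lesssim\Lambda$. Also $\E\sumI|d_t(v)|\le T+\Lambda$. For
any sequence $f$,
\[
\Var_{x_t}(f_t)\le P_{x_t}\big(f_t-f_t(S_t)\big)^2=-d_t(f^2)+2f_t(S_t)\,d_t(f).
\]
Applying \eqref{eq:tel} to $w^2$ and $v^2$, we obtain
\begin{equation}\label{eq:vars}
\E\Sigma(w)\lesssim\tau\Lambda,\qquad\E\Sigma(v)\lesssim\tau T+\tau\Lambda .
\end{equation}

\textbf{Model errors.} For a pair $x$ visited $n\ge2$ times in a history, let $\hat P_x$ be the
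empirical next-state distribution and $\widehat\Var_x$ the variance under it. Call $\mc E$
\emph{consistent} with the history if, for all such $x$ and all $s$,
\[
|\hat P_x(s)-P_x(s)|\le C_0\Big(\sqrt{\frac{P_x(s)L}n}+\frac Ln\Big),\qquad
|\hat P_xv^*-P_xv^*|\le C_0\Big(\sqrt{\frac{\widehat\Var_x(v^*)L}n}+\frac{\tau L}n\Big).
\]
Given $\mc E$, the function $v^*$ is fixed and the successive next states of $x$ are i.i.d. The
first condition is then Bernstein's inequality. For the second we use
\citet[Theorem~4]{maurer}: for $n\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample
variance $\hat\sigma^2$, with probability at least $1-\delta'$ the mean exceeds the sample mean
by at most $\sqrt{2\hat\sigma^2\log(2/\delta')/n}+7\log(2/\delta')/(3(n-1))$. Take a union
bound over $x$, $s$, $n\le T$ and both signs. For a large absolute constant $C_0$, the true
environment is consistent with all of $\mc H_1,\dots,\mc H_T$ with probability at least
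$1-1/T$. By \eqref{eq:law}, for each $t$, both $\mc E$ and $\mc E^{k(t)}$ are consistent with
$\mc H_{t_{k(t)}}$ with probability at least $1-2/T$.

Suppose this happens, and write $x=x_t$, $k=k(t)$ and $n=n_t\ge2$. Let $\|f\|_\infty\le2\tau$.
Centering $f$ at $P_xf$, the first condition and the Cauchy--Schwarz inequality give
\[
|\hat P_xf-P_xf|\lesssim\sqrt{\frac{SL\Var_x(f)}n}+\frac{\tau SL}n,\qquad
\widehat\Var_x(f)\lesssim\Var_x(f)+\frac{\tau^2SL}n ,
\]
where the second bound uses $\hat P_x(s)\lesssim P_x(s)+L/n$. Now write
\[
(P^k_x-P_x)v_t=(P^k_x-\hat P_x)v_t+(\hat P_x-P_x)v^*+(\hat P_x-P_x)w_t .
\]
Bound the first two terms by the consistency of $\mc E^k$ and $\mc E$, and the third by the
preceding display. Since $\Var_x(v^*)\le2\Var_x(v_t)+2\Var_x(w_t)$,
\[
e_t\lesssim\sqrt{\frac{L\Var_{x_t}(v_t)}{n_t+1}}+\sqrt{\frac{SL\Var_{x_t}(w_t)}{n_t+1}}
+\frac{\tau SL}{n_t+1}.
\]
This also holds for $n_t\le1$, because $e_t\le2\tau$. The events on which consistency fails
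contribute at most $4\tau$ to $\E\sumI e_t$.

\textbf{Conclusion.} By Lemma~\ref{lem:fresh}, $\sumI1/(n_t+1)\le2SAL$ and
$\E[T-|\mc I|]\le HSAL^2+1$. The Cauchy--Schwarz inequality and \eqref{eq:vars} yield
\[
\Lambda\lesssim L\sqrt{\tau SAT}+LS\sqrt{\tau A\Lambda}+\tau S^2AL^2+\tau T/H+HSAL^2 .
\]
Solving for $\Lambda$ and using $L\sqrt{\tau SAT}\le\tau T/H+HSAL^2$ proves the first claim.
The second follows by substitution if $\tau T\ge SAL^2$, and from
$\Reg(T)\le T\le L\sqrt{\tau SAT}$ otherwise.\qed

\section{Supporting Lemmas}\label{app:support}

\subsection{Proof of Lemma~\ref{lem:h}}
Let $\pi$ be as in the definition of $\Omega_\tau$, with transition matrix $P_\pi$ and reward
vector $r_\pi$. The vectors $h_n=\sum_{i=0}^{n-1}P_\pi^i(r_\pi-\lambda_*)$ have entries in
$[-\tau,\tau]$ and satisfy $h_{n+1}=r_\pi-\lambda_*+P_\pi h_n$. Their averages
$\bar h_m=m^{-1}\sum_{n=0}^{m-1}h_n$ satisfy $r_\pi-\lambda_*+P_\pi\bar h_m=\bar h_m+h_m/m$.
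Any limit point $\bar h$ thus solves $\lambda_*+\bar h=r_\pi+P_\pi\bar h$. Take
$h=\bar h+\tau$, and let $a^\circ(s)$ maximize $r(s,a)+P_{s,a}h$.\qed

\subsection{Proof of Lemma~\ref{lem:fresh}}
Counts are nondecreasing, so the fresh times of pseudo-episode $k$ form an initial segment,
which contains $t_k$. During a pseudo-episode that contains a time that is not fresh, $N(x)+1$
more than doubles for some $x$. This happens at most $\log_2(T+1)\le L$ times for each $x$. So
there are at most $SAL$ such pseudo-episodes, which proves (a).

At a fresh time, $1/(n_t+1)\le2/(N_t(x_t)+1)$. The sum in (b) is therefore at most
$2\sum_{m=1}^T1/m\le2L$.

A given pseudo-episode is longer than $HL+1$ with probability at most $\gamma^{HL}\le e^{-L}$,
and there are at most $T$ of them. If none is that long, then $T-|\mc I|\le SAL\cdot HL$, which
proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:optimism}}\label{app:optimism}
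We construct a function that satisfies a Bellman inequality with enough slack to absorb the
sampling error. This is an average-reward form of the quasi-optimism argument of \citet{lee}.
Take $h$ and $a^\circ$ from Lemma~\ref{lem:h}, and set
\[
g=h+h^2/H,\qquad V^\circ=c+g .
\]
Since $H\ge8\tau$, we have $0\le g\le4\tau$ and $0\le c\le V^\circ\le H$. The map
$y\mapsto y+y^2/H$ is $2$-Lipschitz on $[0,2\tau]$, so $\Var_x(V^\circ)\le4\Var_x(h)$.

Let $x=(s,a^\circ(s))$. Lemma~\ref{lem:h} gives $P_xh-h(s)\ge-1$. Hence
$(P_xh)^2\ge h(s)^2+2h(s)(P_xh-h(s))\ge h(s)^2-4\tau$, and
\[
r(x)+P_xg=r(x)+P_xh+\frac{(P_xh)^2+\Var_x(h)}H
\ge\lambda_*+g(s)-\frac{4\tau}H+\frac{\Var_x(V^\circ)}{4H}.
\]
Using $\gamma P_xg\ge P_xg-4\tau/H$ and $\gamma c+\lambda_*-8\tau/H=c$, we obtain
\begin{equation}\label{eq:slack}
r(x)+\gamma P_xV^\circ\ge V^\circ(s)+\frac{\Var_x(V^\circ)}{4H}.
\end{equation}

Apply \eqref{eq:mgf} with $v=V^\circ$ and $\theta=-1/(16H)$. With probability at least
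$1-SAT^2e^{-L}$, for all $x,k,n$,
\begin{equation}\label{eq:lower}
\xi_{x,k,n}(V^\circ)\ge-\frac{n\Var_x(V^\circ)}{8H}-16HL .
\end{equation}
Let $\mc G$ be the event that \eqref{eq:weights}, \eqref{eq:lower} and the bound in
Lemma~\ref{lem:fresh}(c) all hold. It fails with probability at most $6SAT^2e^{-L}=\delta/2$.

On $\mc G$, with $n=N_{t_k}(x)$, we have
$P^k_x(\dagger)=\omega_{x,k}(\dagger)/Z_{x,k,n}\le160L/(n+1)$. Moreover, $2H-P_xV^\circ\ge H$,
so \eqref{eq:rep}, \eqref{eq:weights} and \eqref{eq:lower} give
\begin{equation}\label{eq:sampled}
P^k_xV^\circ+2HP^k_x(\dagger)-P_xV^\circ
\ge\frac{-n\Var_x(V^\circ)/(8H)-16HL-HL+20HL}{Z_{x,k,n}}\ge-\frac{\Var_x(V^\circ)}{4H}.
\end{equation}
Define $Q^\circ(s,a)=V^\circ(s)$ if $a=a^\circ(s)$, and $Q^\circ(s,a)=0$ otherwise. Then
$V_{Q^\circ}=V^\circ$, and \eqref{eq:slack} and \eqref{eq:sampled} show that
$\mc T_kQ^\circ\ge Q^\circ$ for every $k$. By monotonicity of $\mc T_k$, the inequality
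$Q\ge Q^\circ$ implies $\min\{Q,\mc T_kQ\}\ge Q^\circ$. Since $Q_0\ge Q^\circ$, every iterate
of the algorithm is at least $Q^\circ$. Hence $V_k\ge V^\circ\ge c$ for all $k$.\qed

\end{document}
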